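\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}

\title{\bf Testing Local Independence from Long Trajectories:\\ Minimax Detection Rates for Possibly Explosive Ornstein--Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
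Conditional local independence in Itô processes can be tested from many independent trajectories, and it is natural to ask whether a few long trajectories would do instead. We answer this question for the $d$-dimensional Ornstein--Uhlenbeck model of Liu, Sun and Wang, with a drift matrix of norm at most $u\le 1/2$ and at most $p$ explosive eigenvalues. With $N\ge p$ trajectories, every edge of the local independence graph becomes detectable as the horizon grows. With $N<p$ and $N\le d-2$, the minimax detectable edge strength does not tend to zero. It equals $u\sqrt{1/N-1/p}$ up to constants that depend only on the error probabilities. In the one remaining case, $p=d=N+1$, we compute the optimal limiting power against weak edges exactly. For one bivariate trajectory and level $5\%$, it is about $25.1\%$. The lower bounds hold for continuous observation with a known noise level. The upper bounds hold at a fixed sampling interval $\delta<\pi/u$ with an unknown noise level, for sufficiently long horizons that we do not quantify.
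\end{abstract}

\tableofcontents

\section{Introduction}

Local independence expresses that the past of one process adds nothing to the prediction of the next increment of another. It underlies graphical models for dynamic systems \citep{didelez,mogensen}, so learning such a graph calls for a test of each edge. \cite{christgau} constructed a test for counting processes. \cite{liu} extended it to Itô processes and implemented it for the Ornstein--Uhlenbeck (OU) process $dX_t=\Phi X_tdt+\sigma dW_t$, where the edge $\alpha\to\beta$ is absent exactly when $\Phi_{\beta\alpha}=0$. Their test uses $N\to\infty$ trajectories on a fixed horizon $T$ and detects departures of order $N^{-1/2}$. It does not require $\Phi$ to be stable, and their simulations use explosive matrices. They leave testing from a single trajectory as future work.

This raises the question of how far a longer horizon can substitute for replication. The literature on estimation gives partial answers. One trajectory determines $\Phi$ if the explosive eigenvalues are distinct \citep{basak}, and \cite{faradonbeh} and \cite{sarkar} give finite-time bounds in discrete time. When an explosive root has several eigenvectors, least squares is inconsistent \citep{nielsen,phillips,sarkar}. For several trajectories, \cite{tu} show that the error behaves as for $NT$ independent samples once $N$ exceeds a constant multiple of $d$. They also prove a lower bound for regression from fewer trajectories, which tends to zero with $T$. These negative results thus either concern one estimator or vanish at long horizons. They do not say which edges the best test can detect from $N$ long trajectories.

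In this paper, we determine this for every $N$ and $d$. Suppose that $\spn{\Phi}\le u\le1/2$ and that at most $p$ eigenvalues have positive real part. If $N\ge p$, arbitrarily weak edges become detectable as $T\to\infty$. If $N<p$ and $N\le d-2$, the weakest edge that can be detected uniformly over the class has strength of order
\[
u\sqrt{\frac1N-\frac1p}.
\]
In particular, if also $p\ge 2N$, no horizon improves on the order $u/\sqrt N$. Below this scale, the worst-case power of a valid test approaches its level. This resembles the hardness theorem of \cite{shah}, but it occurs in a Gaussian parametric model with identifiable parameters. In the remaining case $p=d=N+1$, the optimal power against weak edges lies strictly between the level and one, and we give its exact value.

Our starting point is that an infinite trajectory reveals a non-explosive matrix $\Psi$ exactly, but carries only finitely many Gaussian coordinates of information about $\Phi-\Psi$. This representation is built from classical ideas: the splitting of an explosive autoregression into an exponential trend and a remainder \citep{anderson,phillips}, the reflection of unstable eigenvalues in minimum-energy control \citep{kwakernaak}, and Doob's $h$-transform. For the lower bound, we embed an underdetermined regression problem in a family of reflection matrices. For the upper bound, we estimate the contribution of the explosive directions that no trajectory has excited. The estimator covers all Jordan structures with one constant.

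Sec.~\ref{sec.setup} sets up the problem and gives the representation. Sec.~\ref{sec.lower} constructs the undetectable edges, and Sec.~\ref{sec.est} constructs the estimator. Sec.~\ref{sec.test} combines them into the main result, Thm.~\ref{thm.main}, and Sec.~\ref{sec.conc} discusses its limits. The proofs are in Appx.~\ref{app.setup}--\ref{app.test}, with technical lemmas in Appx.~\ref{app.tech}.

\section{The mirror decomposition for OU processes}
\label{sec.setup}

In this section, we state the testing problem and describe the information contained in an infinite trajectory. Let $V=\{1,\dots,d\}$ with $d\ge2$. We use the model of \cite{liu}, including its initial law:
\begin{equation}
dX_t=\Phi X_t\,dt+\sigma\,dW_t,\qquad X_0=\Phi X_0+e,\qquad e\sim\cN(0,\sigma^2I).
\label{eq.model}
\end{equation}
Here $\sigma>0$, the matrix $I-\Phi$ is invertible, and $e$ is independent of $W$. The data are $N\ge 1$ independent copies $X^{(1)},\dots,X^{(N)}$, with joint law $P_\Phi$. We write $|\cdot|$ for the Euclidean norm, $\Pi_S$ for the orthogonal projection onto a subspace $S$, and $\TV$ for the total variation distance. An eigenvalue is \emph{explosive} if its real part is positive.

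\subsection{Conditional local independence}

Let $\lambda_\beta(t)=(\Phi X_t)_\beta$, and let $\mathcal F^C_t$ be the augmented filtration of $X_C$.

\begin{definition}[\citealp{mogensen,liu}]
For $\beta\in C$ and $\alpha\notin C$, we write $\alpha\not\to\beta\mid C$ if the optional projections $\E\{\lambda_\beta(t)|\mathcal F_t^C\}$ and $\E\{\lambda_\beta(t)|\mathcal F_t^{\alpha\cup C}\}$ are versions of each other.
\end{definition}

The edges of the local independence graph correspond to $C=V\backslash\alpha$. In that case the two projections differ by $\Phi_{\beta\alpha}[X_\alpha(t)-\E\{X_\alpha(t)|\mathcal F_t^C\}]$, so the null hypothesis is $\Phi_{\beta\alpha}=0$. We fix $\alpha\ne\beta$ throughout.

\begin{assumption}
\label{asm}
For given $0<u\le1/2$ and $p\in\{0,\dots,d\}$, the matrix $\Phi$ belongs to the set $\Theta$ of matrices with $\spn\Phi\le u$ and at most $p$ explosive eigenvalues, counted with algebraic multiplicity. The trajectories are observed at the times $0,\delta,2\delta,\dots$ in $[0,T]$, where $0<\delta<\pi/u$ is fixed.
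\end{assumption}

The set $\Theta$ is compact, and $p=d$ imposes nothing beyond the norm bound. Let
\[
\Theta_0=\{\Phi\in\Theta:\Phi_{\beta\alpha}=0\},\qquad
\Theta_1(\rho)=\{\Phi\in\Theta:|\Phi_{\beta\alpha}|\ge\rho\}.
\]
A test $\varphi$ is a measurable function of the data with values in $[0,1]$. It has level $\tau$ if $\E_\Phi\varphi\le\tau$ for all $\Phi\in\Theta_0$ and all $\sigma$.

\begin{definition}
The optimal power at horizon $T$ and its limit are
\[
\cP_T(\tau,\rho)=\sup_{\varphi\text{ of level }\tau}\ \inf_{\Phi\in\Theta_1(\rho),\,\sigma>0}\E_\Phi\varphi,
\qquad \cP_\infty(\tau,\rho)=\lim_{T\to\infty}\cP_T(\tau,\rho),
\]
where an empty infimum equals one. We also set $\Delta=(1/N-1/p)^{1/2}$ if $N<p$, and $\Delta=0$ otherwise.
\end{definition}

Since $\cP_T$ is nondecreasing in $T$, an upper bound on $\cP_\infty$ applies at every horizon.

\subsection{The information in an infinite trajectory}

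We first replace the explosive eigenvalues of $\Phi$ by their negatives.

\begin{proposition}[Mirror decomposition]
\label{prop.mirror}
Let $\Phi$ have $q$ explosive eigenvalues. There are $B,J\in\R^{d\times q}$ and a matrix $A\in\R^{q\times q}$ with these eigenvalues such that
\begin{equation}
B^\top\Phi=AB^\top,\qquad A+A^\top=B^\top B,\qquad \Phi J=JA,\qquad B^\top J=I.
\label{eq.AB}
\end{equation}
Put $R=BB^\top$ and $\Psi=\Phi-R$. Then $\Psi$ has no explosive eigenvalue, and
\[
B^\top\Psi=-A^\top B^\top,\qquad \spn\Psi=\spn\Phi,\qquad \spn R\le2\spn\Phi .
\]
\end{proposition}

The process is then a non-explosive one driven by a random exponential input.

\begin{proposition}
\label{prop.rep}
Let $\sigma=1$. Take independent $X_0$ as in \eqref{eq.model}, $\zeta'\sim\cN(0,I_q)$ and a Wiener process $W$. Put $\zeta=B^\top X_0+\zeta'$. Then the solution of
\begin{equation}
dX_t=(\Psi X_t+Be^{At}\zeta)\,dt+dW_t
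\label{eq.rep}
\end{equation}
has the same law on $[0,\infty)$ as the solution of \eqref{eq.model}. Moreover,
\begin{equation}
(I-A)\zeta\sim\cN(0,I+AA^\top).
\label{eq.cov}
\end{equation}
\end{proposition}

We realize each $X^{(j)}/\sigma$ by \eqref{eq.rep} with its own $\zeta_j$, and call $\xi_j=B\zeta_j$ its \emph{amplitude}.

\begin{proposition}
\label{prop.recover}
Under Asm.~\ref{asm}, there is a Borel function of the infinite record $\{X^{(j)}_{k\delta}:j\le N,\ k\ge0\}$ that equals $(\Psi,\xi_1,\dots,\xi_N)$ almost surely, for every $\Phi\in\Theta$ and $\sigma>0$. It is invariant under multiplication of the record by a positive constant.
\end{proposition}

Thus a long horizon determines $\Psi$. Given $\Psi$, however, \eqref{eq.rep} shows that all information about $R$ lies in the $N$ initial values and amplitudes.

\section{Undetectable edges}
\label{sec.lower}

In this section, we construct edges that remain hidden at every horizon. We take $\sigma=1$ as known and allow continuous observation on $[0,\infty)$. Asm.~\ref{asm} is not needed here. Fix $a>0$ with $a\ne1$. For a subspace $S$, consider $\Phi=a(2\Pi_S-I)$. All these matrices have the same mirror matrix $\Psi=-aI$, which reduces the problem to a static one.

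\begin{lemma}
\label{lem.reduce}
Let $\Phi=a(2\Pi_S-I)$ and $c=2a/(1+a^2)$. The vectors
\begin{equation}
Z_j=\frac{|1-a|}{\sqrt{2a(1+a^2)}}\,\xi_j,\qquad
\tilde Z_j=\sqrt{1+a^2}\Big(X_0^{(j)}-\frac{\xi_j}{1+a^2}\Big),\qquad j\le N,
\label{eq.Z}
\end{equation}
are independent, with $Z_j\sim\cN(0,\Pi_S)$ and $\tilde Z_j\sim\cN\{0,(I+c\Pi_{S^\perp})^{-1}\}$. Given these vectors, the law of the trajectories does not depend on $S$.
\end{lemma}

Now choose an integer $m$ with $N\le m\le d-2$, and a block of coordinates consisting of $\beta$, $\alpha$ and $m$ others, in this order. For $\theta\ge0$ and $w\in\R^m$, define on this block
\begin{equation}
\Phi(\theta,w)=a(I-2\nu\nu^\top),\qquad \nu=\frac{(-1,\theta,w)}{\sqrt{1+\theta^2+|w|^2}},
\label{eq.family}
\end{equation}
and set all other entries to zero. This matrix has norm $a$ and $m+1$ explosive eigenvalues. Its $(\beta,\alpha)$ entry is $2a\theta/(1+\theta^2+|w|^2)$. Let $\bar P_\theta$ be the mixture of the laws $P_{\Phi(\theta,w)}$ over $w\sim\cN(0,I/m)$, with one $w$ shared by all $N$ trajectories.

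\begin{proposition}
\label{prop.tv}
For every $\epsilon>0$ there is $\kappa_\epsilon\in(0,1]$, depending only on $\epsilon$, such that
\[
\TV(\bar P_0,\bar P_\theta)\le\epsilon\qquad\text{for}\qquad \theta=\kappa_\epsilon\sqrt{\frac{m+1-N}{Nm}}.
\]
\end{proposition}

To see the source of the rate, note that every $Z_j$ is orthogonal to $\nu$. This gives $N$ linear equations in the $m+1$ unknowns $(\theta,w)$. A change $\theta$ in the first unknown can be absorbed by moving $w$ a distance of order $\theta\{N/(m+1-N)\}^{1/2}$, and the prior hides a move of order $m^{-1/2}$. The proof shows that neither the law of the $Z_j$ nor the vectors $\tilde Z_j$ expose this move.

The same example applies to every conditioning set.

\begin{proposition}
\label{prop.allC}
Let $\beta\in C\subseteq V\backslash\alpha$. Under $\Phi(\theta,w)$, the relation $\alpha\not\to\beta\mid C$ holds if and only if $\theta=0$. For $\theta=0$, the process $X_\alpha$ is independent of $X_{V\backslash\alpha}$.
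\end{proposition}

\section{A rate-optimal estimator}
\label{sec.est}

In this section, we estimate $\Phi=\Psi+R$ from the quantities recovered in Prop.~\ref{prop.recover}. Put $H=-\Psi^\top$, so that $HB=BA$. On the range of $B$, define
\[
\langle x,y\rangle_*=\int_0^\infty\langle e^{-Ht}x,e^{-Ht}y\rangle\,dt .
\]
This formula involves only $\Psi$. By \eqref{eq.AB},
\[
\langle Bx,By\rangle_*=\int_0^\infty x^\top e^{-A^\top t}(A+A^\top)e^{-At}y\,dt=x^\top y.
\]
For a subspace $L$ of the range of $B$, let $R[L]=\sum_ib_ib_i^\top$, where $(b_i)$ is any $*$-orthonormal basis of $L$. Then $R[BL']=B\Pi_{L'}B^\top$ for every subspace $L'\subseteq\R^q$. In particular, the range of $B$ determines $R$.

The data exhibit the following part of this range:
\[
U=\operatorname{span}\{H^k\xi_j:k\ge0,\ j\le N\}.
\]
When $N<p<2N$, we show that all missing directions belong to a single real eigenvalue, and that the observed part of its left eigenspace is a uniformly random subspace. We rescale this part by an estimate of the full dimension, much as one estimates a population total from a sample drawn without replacement. This is where the factor $1/N-1/p$ enters. When $p\ge2N$, a moment estimator based on \eqref{eq.cov} is enough. Alg.~\ref{alg} collects the cases.

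\begin{algorithm}[htp]
\caption{Drift estimation from infinite records}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{inputs:} $\Psi$, the amplitudes $\xi_1,\dots,\xi_N$, and the bound $p$.
\If{$p\ge2N$}
\State Let $\hat\Omega=N^{-1}\sum_j(I-H)\xi_j\xi_j^\top(I-H)^\top$ and $\hat R=\sum_{k\ge0}(-1)^kH^k\hat\Omega(H^\top)^k$.
\ElsIf{$p>N$ and $H|_U$ has a real eigenvalue $\lambda$ of geometric multiplicity $N$}
\State Let $U_\lambda$ be the $*$-orthogonal complement of $(H-\lambda I)U$ in $U$.
\State Let $\xi_j'$ be the $*$-orthogonal projection of $\xi_j$ onto $U_\lambda$.
\State Let $\hat g=\frac{(1-\lambda)^2}{N(1+\lambda^2)}\sum_j\langle\xi_j',\xi_j'\rangle_*$ and $\hat R=R[U]+(\hat g/N-1)R[U_\lambda]$.
\Else
\State Let $\hat R=R[U]$.
\EndIf
\State \textbf{output:} $\hat\Phi=\Psi+\hat R$.
\end{algorithmic}
\end{algorithm}

The eigenvalue in line 4 is unique when it exists, because $\dim U<2N$.

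\begin{proposition}
\label{prop.est}
Under Asm.~\ref{asm}, every $\Phi\in\Theta$ satisfies $\{\E_\Phi(\hat\Phi_{\beta\alpha}-\Phi_{\beta\alpha})^2\}^{1/2}\le9u\Delta$. If $N\ge p$, then $\hat\Phi=\Phi$ almost surely.
\end{proposition}

\section{Optimal local independence testing}
\label{sec.test}

In this section, we combine the two constructions. One boundary case needs additional notation. For independent chi-squared variables, let $z_\tau$ be the $\tau$-quantile of $\prod_{k=2}^{N+1}\chi_k^2$, and put
\[
\omega_N(\tau)=P\Big(\prod_{k=1}^{N}\chi_k^2\le z_\tau\Big)\in(\tau,1).
\]

\begin{theorem}
\label{thm.main}
Assume Asm.~\ref{asm}, and let $\tau,\epsilon\in(0,1)$. Exactly one of the following cases applies.
\begin{enumerate}[label=(\roman*)]
\item If $N\ge p$, then $\cP_\infty(\tau,\rho)=1$ for every $\rho>0$.
\item If $N<p$ and $N\le d-2$, then
\[
\cP_\infty(\tau,\,c_\epsilon u\Delta)\le\tau+\epsilon
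\qquad\text{and}\qquad
\cP_\infty(\tau,\,Ku\Delta)\ge1-\epsilon,
\]
where $c_\epsilon>0$ depends only on $\epsilon$, and $K=9(\tau^{-1/2}+\epsilon^{-1/2})$.
\item If $p=d=N+1$, then $\lim_{\rho\downarrow0}\cP_\infty(\tau,\rho)=\omega_N(\tau)$.
\end{enumerate}
The same statements hold if the trajectories are observed continuously, if $\sigma$ is known, or both.
\end{theorem}

For $p=d$, the optimal power against weak edges is therefore known exactly:
\[
\lim_{\rho\downarrow0}\cP_\infty(\tau,\rho)=
\begin{cases}
\tau,& N\le d-2,\\
\omega_N(\tau),&N=d-1,\\
1,&N\ge d.
\end{cases}
\]
For a single bivariate trajectory, $\omega_1(\tau)=P\{\chi^2_1\le-2\log(1-\tau)\}$, which gives $\omega_1(0.05)\approx0.251$.

The matrices \eqref{eq.family} have repeated eigenvalues, but excluding such matrices does not help. At a finite horizon, the power of a test is continuous in $\Phi$. For $p=d$ and $\rho<u$, matrices with distinct eigenvalues are dense in $\Theta_0$ and in $\Theta_1(\rho)$, so restricting to them leaves $\cP_T$ unchanged. Over the full class $\Theta$, it also does not help to ask only for pointwise guarantees.

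\begin{corollary}
\label{cor.point}
In case (ii), let $(\varphi_T)$ be tests with $\limsup_{T}\E_\Phi\varphi_T\le\tau$ for each $\Phi\in\Theta_0$, at $\sigma=1$. Then some fixed $\Phi\in\Theta_1(c_\epsilon u\Delta)$ satisfies $\liminf_T\E_\Phi\varphi_T\le\tau+\epsilon$.
\end{corollary}

\section{Conclusion}
\label{sec.conc}

We have determined how far long trajectories can replace independent ones when testing an edge in the OU model of \cite{liu}. Under Asm.~\ref{asm}, a fixed number of trajectories and a fixed sampling interval give consistent tests exactly when $N\ge p$. For $N<p$ and $N\le d-2$, the detectable strength stays of order $u\sqrt{1/N-1/p}$. The obstruction comes from explosive modes, and one trajectory suffices when there is at most one of them.

Three questions remain. Our finite-horizon tests come from a compactness argument, which gives no bound on the required $T$. The constants in Thm.~\ref{thm.main}(ii) do not match. Finally, our hard examples apply to every conditioning set, but the matching upper bound is for $C=V\backslash\alpha$.

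\newpage
\begin{center}{\huge\bf Appendix}\end{center}
\appendix

\section{Proof of Section~\ref{sec.setup}}
\label{app.setup}

\subsection{Proof of Prop.~\ref{prop.mirror}}

\begin{proof}
If $q=0$, take $R=0$. Otherwise, let the columns of $B_0$ be a basis of the invariant subspace of $\Phi^\top$ belonging to the explosive eigenvalues, so that $B_0^\top\Phi=A_0B_0^\top$. The matrix
\[
Q=\int_0^\infty e^{-A_0t}B_0^\top B_0e^{-A_0^\top t}dt
\]
is positive definite and satisfies $A_0Q+QA_0^\top=B_0^\top B_0$. Hence $B=B_0Q^{-1/2}$ and $A=Q^{-1/2}A_0Q^{1/2}$ satisfy the first two identities in \eqref{eq.AB}. The matrix $R=B_0Q^{-1}B_0^\top$ does not depend on the choice of basis.

The kernel of $B^\top$ is the invariant subspace of $\Phi$ belonging to the non-explosive eigenvalues. So $B^\top$ maps the explosive invariant subspace of $\Phi$ bijectively onto $\R^q$. Its inverse $J$ satisfies the last two identities.

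Next, $B^\top\Psi=(A-B^\top B)B^\top=-A^\top B^\top$. Thus $\Psi$ agrees with $\Phi$ on $\ker B^\top$ and acts as $-A^\top$ on the quotient, so it has no explosive eigenvalue. Finally,
\[
R\Phi+\Phi^\top R=B(A+A^\top)B^\top=R^2,
\]
which gives $\Psi^\top\Psi=\Phi^\top\Phi$. Both norm statements follow.
\end{proof}

\subsection{Proof of Prop.~\ref{prop.rep}}

\begin{proof}
Condition on $X_0=x$, and take the law of $dX_t=\Psi X_tdt+dW_t$ as the reference measure. For $z\in\R^q$, let
\[
\ell_z(t,y)=\exp\big\{\langle e^{At}z,B^\top y\rangle-\tfrac12|e^{At}z|^2\big\}.
\]
Under the reference measure, Prop.~\ref{prop.mirror} gives
\[
d\langle e^{At}z,B^\top X_t\rangle=\langle Be^{At}z,dW_t\rangle,\qquad
d|e^{At}z|^2=|Be^{At}z|^2dt .
\]
By Girsanov's theorem, the solution of \eqref{eq.rep} with $\zeta=z$ has density $\ell_z(t,X_t)/\ell_z(0,x)$ on $[0,t]$. The conditional density of $\zeta$ is $(2\pi)^{-q/2}\ell_z(0,x)e^{-|B^\top x|^2/2}$. Integrating over $z$, we find that the solution of \eqref{eq.rep} has density
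\[
\exp\big\{\tfrac12X_t^\top RX_t-\tfrac12x^\top Rx-t\tr A\big\}.
\]
We have $R\Psi+\Psi^\top R=-R^2$ and $\tr R=2\tr A$. By Itô's formula, this density equals
\[
\exp\Big\{\int_0^t\langle RX_s,dW_s\rangle-\frac12\int_0^t|RX_s|^2ds\Big\}.
\]
It has mean one, being a mixture of densities. A second application of Girsanov's theorem identifies the law as that of the OU process with drift matrix $\Psi+R=\Phi$. Since $t$ is arbitrary, the laws agree on $[0,\infty)$.

Finally, $(I-A)B^\top X_0=B^\top(I-\Phi)X_0=B^\top e$. So $(I-A)\zeta$ has covariance $B^\top B+(I-A)(I-A)^\top=I+AA^\top$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop.recover}}

\begin{proof}
For one trajectory, put $f(t)=\sigma Je^{At}\zeta$ and $Y=X-f$. By \eqref{eq.AB},
\begin{equation}
\dot f=\Phi f=\Psi f+\sigma Be^{At}\zeta .
\label{eq.f}
\end{equation}
Hence $dY=\Psi Ydt+\sigma dW$, with a Gaussian initial value independent of $W$. Since $\Psi$ is not explosive, $\E|Y_t|^2$ grows at most polynomially. By the Borel--Cantelli lemma, $(Y_{k\delta})_k$ is almost surely polynomially bounded.

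We first recover $f$. Let $\mathcal E$ be the vector space of $\R^d$-valued finite sums $\sum t^ie^{\lambda t}v_{i,\lambda}$ with $\operatorname{Re}\lambda>0$ and $|\lambda|\le u$. It contains $f$ and is $\sigma$-compact in $C^1([0,\infty))$. Since $\delta u<\pi$, distinct exponents $\lambda$ give distinct numbers $e^{\lambda\delta}$. For a nonzero $f_1\in\mathcal E$, the rational function $\sum_kf_1(k\delta)s^k$ therefore has a pole in $|s|<1$, and its coefficients are not polynomially bounded. It follows that $(f_1,y)\mapsto(f_1(k\delta)+y_k)_k$ is injective on the product of $\mathcal E$ with the Borel set of polynomially bounded sequences. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse \citep[Sec.~15.A]{kechris}. Thus $f$ and $(Y_{k\delta})_k$ are Borel functions of the record.

The sequence $(Y_{k\delta})_k$ is an autoregression with matrix $e^{\delta\Psi}$ and innovation covariance $\sigma^2\int_0^\delta e^{\Psi s}e^{\Psi^\top s}ds$. Lem.~\ref{lem.ls} recovers $e^{\delta\Psi}$, and its principal logarithm is $\delta\Psi$ because $\delta\spn\Psi<\pi$. The law of large numbers for the innovations then recovers $\sigma$. By \eqref{eq.f}, $\xi=\{\dot f(0)-\Psi f(0)\}/\sigma$. Rescaling the record rescales $f$, $Y$ and $\sigma$ by the same factor, so it leaves $\Psi$ and $\xi$ unchanged.
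\end{proof}

\section{Proof of Section~\ref{sec.lower}}

\subsection{Proof of Lem.~\ref{lem.reduce}}

\begin{proof}
Here $A=aI$, and $B$ is $\sqrt{2a}$ times an orthonormal basis of $S$. Thus $\Psi=-aI$, and \eqref{eq.rep} reads $dX_t=(-aX_t+e^{at}\xi)dt+dW_t$. The law of $X$ given $(X_0,\xi)$ is therefore free of $S$, and so is the invertible map \eqref{eq.Z}. Furthermore,
\[
\operatorname{Var}X_0=\frac{\Pi_S}{(1-a)^2}+\frac{\Pi_{S^\perp}}{(1+a)^2},\quad
\operatorname{Cov}(X_0,\xi)=\frac{2a\,\Pi_S}{(1-a)^2},\quad
\operatorname{Var}\xi=\frac{2a(1+a^2)}{(1-a)^2}\Pi_S .
\]
Hence $X_0-\xi/(1+a^2)$ is independent of $\xi$, with covariance $(1+a^2)^{-1}\Pi_S+(1+a)^{-2}\Pi_{S^\perp}$. The claim follows from $(1+a)^2=(1+c)(1+a^2)$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop.tv}}

\begin{proof}
The coordinates outside the block are independent of it and have a fixed law, so we discard them. By Lem.~\ref{lem.reduce} with $S=\nu^\perp$, it suffices to compare the laws of $(Z_j,\tilde Z_j)_{j\le N}$. Write $r=m+1-N$ and $\theta=\kappa\{r/(Nm)\}^{1/2}$, and note that $N\theta^2\le\kappa^2$.

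\emph{Step 1: a change of variables.} Stack the $Z_j$ as the rows of a matrix $(y,x,G)$, with $y,x\in\R^N$ and $G\in\R^{N\times m}$. Put $b=(\theta,w)$. Since $Z_j\sim\cN(0,I-\nu\nu^\top)$, the rows of $(x,G)$ are independent $\cN\{0,(I+bb^\top)^{-1}\}$ vectors, and $y=\theta x+Gw$. Almost surely $G$ has rank $N$. Define
\[
h=G^\top(GG^\top)^{-1}x,\qquad v=w+\theta h.
\]
Then $y=Gv$, so the $Z_j$ are a function of $(v,x,G)$ that does not involve $\theta$. For fixed $(x,G)$, the map $w\mapsto v$ is a translation. Hence $(v,x,G)$ has density
\[
f_\theta\propto e^{-m|v-\theta h|^2/2}\,\big(1+\theta^2+|v-\theta h|^2\big)^{N/2}\,
e^{-\{|x|^2+\tr(GG^\top)+|Gv|^2\}/2},
\]
where the omitted constant depends only on $m$ and $N$. Let
\[
D=|v-\theta h|^2-|v|^2=\theta^2|h|^2-2\theta\langle v,h\rangle .
\]
The logarithm is $1$-Lipschitz on $[1,\infty)$ and $N\le m$, so
\begin{equation}
|\log(f_\theta/f_0)|\le\tfrac m2|D|+\tfrac N2(|D|+\theta^2)
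\le m\theta^2|h|^2+2m\theta|\langle v,h\rangle|+\kappa^2 .
\label{eq.lr}
\end{equation}

\emph{Step 2: the vectors $\tilde Z_j$.} Given $(v,x,G)$, they are independent with law $\cN\{0,(I+c\nu_\theta\nu_\theta^\top)^{-1}\}$, where $\nu_\theta$ is the unit vector along $(-1,\theta,v-\theta h)$. Since $|(-1,0,v)|\ge1$, the squared sine of the angle between $\nu_0$ and $\nu_\theta$ is at most $\theta^2(1+|h|^2)$. As $c\le1$, the Kullback--Leibler divergence between the two conditional laws is
\[
\frac{Nc^2}{2(1+c)}\{1-\langle\nu_0,\nu_\theta\rangle^2\}\le\frac N4\theta^2(1+|h|^2).
\]
Let $\E_0$ denote expectation under $f_0$. The triangle inequality, Pinsker's inequality and the bound $(1-s)_+\le1\wedge|\log s|$ give
\begin{equation}
\TV(\bar P_0,\bar P_\theta)\le\E_0\big\{1\wedge|\log(f_\theta/f_0)|\big\}+\E_0\Big\{1\wedge\sqrt{N\theta^2(1+|h|^2)}\Big\}.
\label{eq.tv}
\end{equation}

\emph{Step 3: the size of $h$.} Under $f_0$ we have $v=w$ and $G=G_0(I+ww^\top)^{-1/2}$, where $w,x,G_0$ are independent and $x,G_0$ have independent standard normal entries. Put
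\[
M=G_0G_0^\top,\qquad h_0=G_0^\top M^{-1}x,\qquad s=(1+|w|^2)^{1/2}.
\]
The vector $h$ is the shortest solution of $Gh=x$, and $(I+ww^\top)^{1/2}h_0$ is another solution. Hence $|h|\le s|h_0|$.

Next let $k=G_0w$. Then $Gw=k/s$, $GG^\top=M-kk^\top/s^2$ and $k^\top M^{-1}k\le|w|^2=s^2-1$. The Sherman--Morrison formula gives
\[
|\langle w,h\rangle|=\frac{|k^\top M^{-1}x|/s}{1-k^\top M^{-1}k/s^2}\le s\,|\langle w,h_0\rangle| .
\]
Since $w$ is independent of $h_0$, we can write $\langle w,h_0\rangle=|h_0|\eta/\sqrt m$ with $\eta\sim\cN(0,1)$. Setting $\Lambda=s^2r|h_0|^2/N$, we obtain
\[
m\theta^2|h|^2\le\kappa^2\Lambda,\qquad
m\theta|\langle w,h\rangle|\le\kappa|\eta|\sqrt\Lambda,\qquad
N\theta^2(1+|h|^2)\le\kappa^2(1+\Lambda).
\]

By Lem.~\ref{lem.wishart}, $r|h_0|^2/N$ is distributed as $(\chi^2_N/N)/(\chi^2_r/r)$. We have $\E s^2=2$ and $\E\chi_N^2/N=1$. The family $(r/\chi^2_r)_{r\ge1}$ is tight, since it converges in probability. Therefore $\Lambda$ is tight uniformly over all $1\le N\le m$. By \eqref{eq.lr}, both terms in \eqref{eq.tv} tend to zero as $\kappa\to0$, uniformly in $N$, $m$ and $a$.
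\end{proof}

\subsection{Proof of Prop.~\ref{prop.allC}}

\begin{proof}
If $\theta=0$, row and column $\alpha$ of $\Phi$ vanish off the diagonal. By \eqref{eq.model}, $X_\alpha$ is then independent of $X_{V\backslash\alpha}$, and $\lambda_\beta$ is a function of the latter. So the two projections agree.

Let $\theta>0$, and again discard the coordinates outside the block. The covariance of $X_0$ is proportional to $I-k\nu\nu^\top$, with $k=4a/(1+a)^2<1$. For $D=\alpha\cup C$, Gaussian conditioning gives
\[
\E\{\lambda_\beta(0)|X_D(0)\}=aX_\beta(0)-\frac{2a\nu_\beta(1-k)}{1-k|\nu_D|^2}\,\nu_D^\top X_D(0).
\]
The coefficient of $X_\alpha(0)$ is nonzero and $X_D(0)$ is nondegenerate, so this variable is not a function of $X_C(0)$.

On bounded intervals, the law of $X$ is equivalent to that of a Wiener process with a standard normal start. By Blumenthal's law, $\mathcal F_0^C$ and $\mathcal F_0^D$ are generated by the initial values up to null sets. Since $\lambda_\beta$ is continuous in $L_2$, reverse martingale convergence shows that both projections are continuous in $L_2$ at $t=0$. Hence they differ for all small $t$.
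\end{proof}

\section{Proof of Section~\ref{sec.est}}

We use the isometry $B$ to work in $\R^q$. Thus $H$ becomes $A$, the amplitudes become $\zeta_j$, and $U=\operatorname{span}\{A^k\zeta_j\}$. The first lemma adapts the eigenvector criterion of \cite{hautus}.

\begin{lemma}
\label{lem.krylov}
The following statements hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item If every eigenvalue of $A$ has geometric multiplicity at most $N$, then $U=\R^q$.
\item Suppose that $q<2N$ and that an eigenvalue $\lambda$ has geometric multiplicity $g\ge N$. Then $\lambda$ is real. With $L=\ker(A^\top-\lambda I)$ and $L'=\operatorname{span}\{\Pi_L\zeta_j\}$, we have $\dim L'=N$ and the orthogonal decompositions
\[
L=L'\oplus U^\perp,\qquad U=L'\oplus(A-\lambda I)U .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The $\zeta_j$ have a joint density. Hence, for a fixed subspace of $\mathbb C^q$ of dimension $k\le N$, almost surely
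\begin{equation}
\text{no nonzero $w$ in this subspace satisfies $w^\top\zeta_j=0$ for all $j$.}
\label{eq.generic}
\end{equation}
Indeed, for a basis $(w_i)$, the determinant of $(w_i^\top\zeta_j)_{i,j\le k}$ is a nonzero polynomial in the $\zeta_j$.

The space $U^\perp$ is invariant under $A^\top$ and orthogonal to every $\zeta_j$. By \eqref{eq.generic}, each eigenvalue of $A^\top|_{U^\perp}$ has geometric multiplicity greater than $N$ as an eigenvalue of $A^\top$. This proves (i).

In (ii), all other eigenvalues have multiplicity at most $q-g<N$. Hence $\lambda=\bar\lambda$, and $A^\top-\lambda I$ is nilpotent on $U^\perp$. The range of $A^\top-\lambda I$ has dimension $q-g<N$, so by \eqref{eq.generic} it meets $U^\perp$ only in zero. By invariance, $(A^\top-\lambda I)U^\perp=\{0\}$, that is, $U^\perp\subseteq L$.

For $w\in L$ we have $w^\top A^k\zeta_j=\lambda^kw^\top\zeta_j$. Thus $w\in U^\perp$ if and only if $w\perp L'$, which is the first decomposition. Also $\dim L'=N$ almost surely. Finally, $L'$ lies in $U$ and is orthogonal to $(A-\lambda I)U$. The latter space has codimension at most $N$ in $U$, because $U=\operatorname{span}\{\zeta_j\}+(A-\lambda I)U$. This gives the second decomposition.
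\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop.est}]
Write $\|\cdot\|_2$ for the norm of $L_2(P_\Phi)$. Recall that $\spn H\le u$ and $\spn R\le2u$.

\emph{Case $p\le N$.} Lem.~\ref{lem.krylov}(i) gives $\hat R=R$.

\emph{Case $N<p<2N$.} If all geometric multiplicities of $A$ are below $N$, then $U=\R^q$, the condition in line 4 fails, and $\hat R=R$. Otherwise Lem.~\ref{lem.krylov}(ii) applies. Its second decomposition shows that the algorithm selects $\lambda$ and that $U_\lambda=L'$. Its first decomposition gives $\Pi_U-I=\Pi_{L'}-\Pi_L$. Therefore
\begin{equation}
\hat R-R=B\Big(\frac gN\Pi_{L'}-\Pi_L\Big)B^\top+\frac{\hat g-g}{N}B\Pi_{L'}B^\top .
\label{eq.err}
\end{equation}
For $w\in L$, \eqref{eq.cov} shows that $(1-\lambda)w^\top\zeta_j$ has variance $(1+\lambda^2)|w|^2$. So the vectors $\Pi_L\zeta_j$ are isotropic Gaussian vectors in $L$. Consequently $L'$ is a uniformly distributed $N$-dimensional subspace of $L$, and $N\hat g\sim\chi^2_{Ng}$. Since $g<2N$ and $\Delta^2\ge1/\{N(N+1)\}\ge1/(2N^2)$,
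\[
\frac{\|\hat g-g\|_2}{N}=\frac{\sqrt{2g/N}}{N}\le\frac2N\le2\sqrt2\,\Delta .
\]
Each row of $B$ has squared norm at most $2u$. Applying Lem.~\ref{lem.proj} to the first term of \eqref{eq.err} and using $g\le p$, we get
\[
\|\hat R_{\beta\alpha}-R_{\beta\alpha}\|_2\le2u(\sqrt2+2\sqrt2)\Delta<9u\Delta .
\]

\emph{Case $p\ge2N$.} We return to $\R^d$. By \eqref{eq.cov} and $HB=BA$, the vectors $(I-H)\xi_j$ are centered Gaussian with covariance $\Omega=R+HRH^\top$. The series $\sum_k(-1)^kH^k\Omega(H^\top)^k$ telescopes to $R$. For fixed $x,y\in\R^d$,
\[
\|x^\top(\hat\Omega-\Omega)y\|_2^2=\frac{(x^\top\Omega x)(y^\top\Omega y)+(x^\top\Omega y)^2}{N}\le\frac2N\spn\Omega^2|x|^2|y|^2 .
\]
We have $\spn\Omega\le2u(1+u^2)$, $u\le1/2$ and $N^{-1/2}\le\sqrt2\Delta$. Summing over $k$ gives
\[
\|\hat R_{\beta\alpha}-R_{\beta\alpha}\|_2\le\sqrt{\frac2N}\,\frac{2u(1+u^2)}{1-u^2}\le\frac{20}3u\Delta .\qedhere
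\]
\end{proof}

\section{Proof of Section~\ref{sec.test}}
\label{app.test}

We first pass from infinite records to finite ones. The proof uses the separation argument of Le Cam and \cite{kraft}.

\begin{lemma}
\label{lem.finite}
Let $\rho>0$, and let $\varphi$ be a test based on $(\Psi,\xi_1,\dots,\xi_N)$ with $\E_\Phi\varphi\le\tau$ on $\Theta_0$ and $\E_\Phi\varphi\ge b$ on $\Theta_1(\rho)$, where $b\in[0,1]$. Then $\cP_\infty(\tau,\rho)\ge b$.
\end{lemma}

\begin{proof}
Divide the record by $|X^{(1)}_0|$. The law of the normalized record does not depend on $\sigma$, and $\varphi$ is a function of it by Prop.~\ref{prop.recover}. On the compact set $\mathcal K=\Theta_0\cup\Theta_1(\rho)$, associate with a test $\psi$ the function
\[
r_\psi(\Phi)=\E_\Phi\psi-\tau\ \text{ on }\Theta_0,\qquad r_\psi(\Phi)=b-\E_\Phi\psi\ \text{ on }\Theta_1(\rho).
\]
Call $\psi$ finite if it uses finitely many times of the normalized record. For finite $\psi$, the function $r_\psi$ is continuous by Scheffé's lemma. These functions form a convex subset of $C(\mathcal K)$.

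Fix $\eta>0$, and suppose that this set misses the open convex set $\{f:\max f<\eta\}$. The Hahn--Banach and Riesz theorems give a nonzero measure $\pi$ separating the two sets. It is positive, since the open set is stable under subtraction of nonnegative functions. After normalizing $\pi$ to a probability measure, we have $\int r_\psi d\pi\ge\eta$ for every finite $\psi$.

Let $\bar P=\int P_\Phi\,\pi(d\Phi)$, and let $\psi_n$ be the conditional expectation of $\varphi$ under $\bar P$ given the first $n$ times of the normalized record. Martingale convergence gives $\psi_n\to\varphi$ in $L_1(\bar P)$. Hence $\int r_{\psi_n}d\pi\to\int r_\varphi d\pi\le0$, a contradiction.

So some finite $\psi$ has $\max r_\psi<\eta$. The test $\tau\psi/(\tau+\eta)$ has level $\tau$ and power at least $\tau(b-\eta)/(\tau+\eta)$. Now let $\eta\to0$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm.main}}

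\begin{proof}
The tests below use only the grid and do not use $\sigma$. The impossibility statements are proved for continuous observation with $\sigma=1$, and extend to any known $\sigma$ by scaling. This will also prove the last sentence of the theorem.

\emph{Part (i).} Reject when $\hat\Phi_{\beta\alpha}\ne0$, and apply Prop.~\ref{prop.est} and Lem.~\ref{lem.finite}.

\emph{Part (ii), attainability.} Reject when $|\hat\Phi_{\beta\alpha}|>9u\Delta/\sqrt\tau$. By Prop.~\ref{prop.est} and Markov's inequality, this test has level $\tau$ and power at least $1-\epsilon$ on $\Theta_1(Ku\Delta)$. Apply Lem.~\ref{lem.finite}.

\emph{Part (ii), impossibility.} Take $a=u$ and $m=\min(p,d-1)-1$. Then $N\le m\le d-2$, and the matrices \eqref{eq.family} belong to $\Theta$. Moreover,
\[
\frac{m+1-N}{Nm}\ge\frac1N-\frac1{m+1}\ge\frac{\Delta^2}2 .
\]
The last step is immediate if $p<d$. If $p=d$, it follows from $d-1-N\ge(d-N)/2$. Choose $\theta$ as in Prop.~\ref{prop.tv} with $\epsilon/2$ in place of $\epsilon$, so that $\kappa_{\epsilon/2}\Delta/\sqrt2\le\theta\le1$.

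A test of level $\tau$ has expectation at most $\tau$ under $\bar P_0$, and hence at most $\tau+\epsilon/2$ under $\bar P_\theta$. The event $|w|^2\le2/\epsilon$ has prior probability at least $1-\epsilon/2$. On this event,
\[
\Phi(\theta,w)_{\beta\alpha}\ge\frac{2u\theta}{2+2/\epsilon}\ge\frac{\epsilon u\theta}{2}\ge c_\epsilon u\Delta,
\qquad c_\epsilon:=\frac{\epsilon\,\kappa_{\epsilon/2}}{2\sqrt2}.
\]
The minimal power $b$ on $\Theta_1(c_\epsilon u\Delta)$ thus satisfies $b(1-\epsilon/2)\le\tau+\epsilon/2$. Since $b\le1$, we get $b\le\tau+\epsilon$.

\emph{Part (iii), attainability.} Put $\Phi^\sharp=\Psi+R[U]$. Since $d=N+1$, Lem.~\ref{lem.krylov}(i) gives $\Phi^\sharp=\Phi$ almost surely, unless $\Phi=aI$ for some $a>0$. Whenever $\Psi=-aI$ with $a>0$, let $Z$ be the $d\times N$ matrix whose columns are the $Z_j$ in \eqref{eq.Z}. Reject if both of the following hold:
\begin{enumerate}[label=(\alph*)]
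\item $\Phi^\sharp_{\beta\alpha}\ne0$;
\item either $\Psi$ is not a negative multiple of $I$, or $\det(Z^\top Z)\le z_\tau$.
\end{enumerate}
If $\Phi=aI$ with $a>0$, then (b) has probability $\tau$ by Lems.~\ref{lem.reduce} and \ref{lem.wishart}. Under every other null matrix, (a) fails almost surely. So the test has level $\tau$.

Under an alternative, (a) holds almost surely, and (b) can fail only if $\Psi=-aI$ with $a>0$. In that case $BA=HB=aB$, so $A=aI$ and $B^\top B=2aI$. Thus $\Phi=a(2\Pi_S-I)$, where $S$ is the range of $B$. We have $\dim S\le N$ because $\Phi\ne aI$. If $\dim S<N$, the determinant vanishes and (b) holds. If $\dim S=N$, then (b) has probability $\omega_N(\tau)$ by Lem.~\ref{lem.wishart}. Lem.~\ref{lem.finite} now gives $\cP_\infty(\tau,\rho)\ge\omega_N(\tau)$ for all $\rho>0$.

\emph{Part (iii), impossibility.} For $0<a\le u$, compare the null matrix $aI$ with $a(I-2\nu\nu^\top)$, where $\nu$ is uniform on the unit sphere. By Lem.~\ref{lem.reduce}, any test of level $\tau$ has the same expectations at these matrices as some test based on $(Z_j,\tilde Z_j)_j$.

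Under the null, the $\tilde Z_j$ are standard normal. Under the alternatives, their joint law is within total variation $\eta(a)$ of the standard normal law, where $\eta(a)$ does not depend on $\nu$ and tends to zero with $a$. At a cost of $\eta(a)$ in power, we may therefore integrate them out.

The null law and the mixed alternative law of $Z$ are both invariant under left multiplication by orthogonal matrices. Averaging the test over this group makes it a function of $Z^\top Z$. This matrix is Wishart with $N+1$ degrees of freedom under the null and $N$ under the alternative. By Lem.~\ref{lem.wishart}, the likelihood ratio is proportional to $\det(Z^\top Z)^{-1/2}$. The Neyman--Pearson lemma bounds the power by $\omega_N(\tau)$. Hence, for every $T$,
\[
\cP_T(\tau,\rho)\,P(2a|\nu_\alpha\nu_\beta|\ge\rho)\le\omega_N(\tau)+\eta(a).
\]
Let $T\to\infty$, then $\rho\to0$, and finally $a\to0$.
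\end{proof}

\subsection{Proof of Coro.~\ref{cor.point}}

\begin{proof}
We may assume $\tau+\epsilon<1$. Use the priors from part (ii), and let $T\to\infty$ along the integers. Fatou's lemma and its reverse form give
\[
\E_w\liminf_T\E_{\Phi(\theta,w)}\varphi_T\le\limsup_T\int\varphi_T\,d\bar P_0+\frac\epsilon2\le\tau+\frac\epsilon2 .
\]
If the lower limit exceeded $\tau+\epsilon$ whenever $|w|^2\le2/\epsilon$, the left side would exceed $(\tau+\epsilon)(1-\epsilon/2)\ge\tau+\epsilon/2$. So it is at most $\tau+\epsilon$ for some such $w$.
\end{proof}

\section{Technical lemmas}
\label{app.tech}

\begin{lemma}[\citealp{muirhead}, Sec.~3.2]
\label{lem.wishart}
Let $M=GG^\top$, where $G$ is an $N\times m$ matrix of independent standard normal variables and $m\ge N$. The density of $M$ is proportional to $\det(M)^{(m-N-1)/2}e^{-\tr M/2}$. Its determinant is distributed as $\prod_{k=m-N+1}^m\chi^2_k$ with independent factors. If $x\sim\cN(0,I_N)$ is independent of $M$, then $|x|^2/(x^\top M^{-1}x)\sim\chi^2_{m-N+1}$, independently of $x$.
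\end{lemma}

\begin{lemma}
\label{lem.proj}
Let $\Pi$ be the projection onto a uniformly distributed $N$-dimensional subspace of $\R^g$. Then, for all $x,y\in\R^g$,
\[
\E\Big\{x^\top\Big(\frac gN\Pi-I\Big)y\Big\}^2\le2\Big(\frac1N-\frac1g\Big)|x|^2|y|^2 .
\]
\end{lemma}

\begin{proof}
The case $g=N$ is trivial. Otherwise, for a unit vector $z$, the variable $z^\top\Pi z$ has the law $\mathrm{Beta}\{N/2,(g-N)/2\}$. Its mean is $N/g$ and its variance is $2N(g-N)/\{g^2(g+2)\}$. This proves the bound for $x=y$. For unit vectors $x$ and $y$, apply it to $x+y$ and $x-y$. Polarization and the triangle inequality finish the proof, since $|x+y|^2+|x-y|^2=4$.
\end{proof}

The last lemma is known; see, for example, \cite{sarkar} for finite-time versions. We include the short argument.

\begin{lemma}
\label{lem.ls}
Let $Y_k=FY_{k-1}+\varepsilon_k$, where the $\varepsilon_k$ are i.i.d.\ centered Gaussian vectors with nonsingular covariance, independent of $Y_0$. If $(Y_k)$ is almost surely polynomially bounded, then the least squares estimator of $F$ converges to $F$ almost surely.
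\end{lemma}

\begin{proof}
Put $\Gamma_n=I+\sum_{k<n}Y_kY_k^\top$ and $M_n=\sum_{k=1}^n\varepsilon_kY_{k-1}^\top$. Let $M_{n,i}$ be row $i$ of $M_n$, and let $s_i^2$ be the variance of coordinate $i$ of $\varepsilon_k$. By \citet[Thm.~1]{abbasi}, with probability at least $1-\eta$,
\[
M_{n,i}\Gamma_n^{-1}M_{n,i}^\top\le s_i^2\{\log\det\Gamma_n+2\log(1/\eta)\}\qquad\text{for all }n.
\]
Hence $\spn{M_n\Gamma_n^{-1}M_n^\top}=O(\log n)$ almost surely. Substituting the recursion and completing the square gives
\[
\Gamma_{n+1}\succeq F(\Gamma_n-I)F^\top+FM_n^\top+M_nF^\top+\sum_{k=1}^n\varepsilon_k\varepsilon_k^\top
\succeq\sum_{k=1}^n\varepsilon_k\varepsilon_k^\top-FF^\top-M_n\Gamma_n^{-1}M_n^\top .
\]
So the smallest eigenvalue of $\Gamma_n$ grows at least linearly. The least squares error $M_n(\Gamma_n-I)^{-1}$ is therefore $O\{(\log n/n)^{1/2}\}$ almost surely.
\end{proof}

\end{document}
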